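# When Is a Market for Privacy-Differentiated "Free" Services Stable for Every Revenue Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service providers (SPs) of free online services compete on privacy risk and quality of service (QoS), but little is known about how their revenues and costs depend on that risk. Which markets have a pure equilibrium whatever this dependence is? We answer this question for the game of Huang and Sankar, extended to general scales of perceived risk and to several privacy attributes. We assume a covered market, a linear cost of QoS, equal untargeted revenues, and bounded perceived tolerances with log-concave one-dimensional projections. We show that: (i) with two SPs and one attribute, the percentile scale of Huang and Sankar guarantees an equilibrium for every continuous tolerance distribution and all continuous revenue and cost functions; (ii) if perceived tolerances are not uniform, equilibrium fails for some strictly convex effective cost; (iii) with several attributes, the two-SP guarantee holds exactly when there are at most three attributes and perceived tolerances are an affine image of the uniform distribution on the two-dimensional sphere; and (iv) with three or more SPs, no distribution gives the guarantee. If the untargeted revenues in (i) differ, there is a pair of risk levels from which neither SP can gain more than one sixth of the difference, and this constant is sharp.

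**Keywords:** free online services, privacy-differentiated services, vertical differentiation, potential games, equilibrium existence.

## I. Introduction

A free search engine can collect more data, earn more from advertisers, and spend part of the proceeds on a better service. A rival can instead promise to collect less. Whether such competitors settle into separate market segments might be expected to depend on how the value of data grows with privacy risk. That relationship is hard to observe, and it has no reason to be linear or concave.

Huang and Sankar [1] model this competition as a game in which SPs announce privacy risks, then choose QoS, and consumers then choose an SP. They formulate the game for general revenue, cost and tolerance functions. For linear revenue and cost, they solve the two-SP game in closed form under uniform tolerances and numerically under truncated normal tolerances. With three SPs, their best-response iterations do not settle.

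One feature of their model is unusual. A consumer measures the mismatch between her tolerance and an SP's risk in *percentiles of the population*. This is introduced as a normalization onto the unit interval. We ask whether it is also responsible for the stability of the two-SP market and, more generally, which markets are stable for every revenue model.

### A. Related Work

After a change of variables, the game of [1] is a quality-then-price game with the preferences of Mussa and Rosen [2]. The link between such games and Hotelling models is due to Cremer and Thisse [3]. Log-concavity is the standard assumption for solving the price stage [4].

Existence results for the first stage usually restrict the cost function. Moorthy [5] treats quadratic costs, and Chambers, Kouvelis and Semple [6] study a wider family. The closest existence theorem is that of Anderson, Goeree and Ramer [7]. It concerns the quadratic model and covers log-concave densities that are neither too asymmetric nor too concave. Benassi, Chirco and Colombo [8] prove existence for a large class of distributions in a particular uncovered duopoly. Barigozzi and Ma [9] characterize equilibria with several attributes and convex costs. Cost asymmetry between firms is known to destroy pure equilibria [10]. In contrast, we allow every continuous cost function and obtain a necessary and sufficient condition on the distribution. We know of no earlier characterization of this kind.

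**Methods.** Our existence proof uses a potential function [11]. Duersch, Oechssler and Schipper [12] show that a symmetric two-player game has an exact potential if and only if its payoff difference is additively separable, and they relate this to three-cycles. In our game, separability fails when one SP drives the other out, so dominated strategies must first be removed. Our converse uses the maximum-principle argument from the theory of restricted mean values [13]. The classification of distributions with uniform projections is known [14], and we include its short proof.

### B. Our Contributions

Under the assumptions of Section II, we determine all markets in which equally endowed SPs have a pure equilibrium for every revenue model. Theorem 1 shows that the percentile scale is sufficient for two SPs, and it quantifies the effect of unequal untargeted revenues. Theorem 2, the main result, is the converse: for *every* bounded non-uniform log-concave distribution, some convex cost leaves the duopoly without a pure equilibrium. Theorems 3 and 4 complete the classification for any number of attributes and SPs. All four theorems also apply to the covered quality-then-price game.

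### C. Organization of the Paper

Section II gives the model and solves its last two stages. Section III treats two SPs, and Section IV treats three or more. Section V concludes. The proofs are in the appendices.

## II. Problem Model and Game Formulation

### A. Market Model

*1) SP model.* There are $m\ge2$ SPs and $n\ge 1$ privacy attributes; the model of [1] has $n=1$. Each $SP_i$ chooses a QoS $v_i$ and a risk level $\varepsilon_i$ from a common nonempty compact menu $\mathcal E\subseteq[0,\bar\varepsilon]^n$. Its profit per consumer is
$$R_P(\varepsilon_i)+p_i-C_P(\varepsilon_i)-cv_i .$$
The data revenue $R_P$ and the processing cost $C_P$ are continuous, $p_i$ is the untargeted revenue, and $c>0$.

*2) Consumer model.* There is a unit mass of consumers, and $E$ denotes the tolerance of a random consumer. Each attribute is perceived on a continuous nondecreasing scale with values in $[0,1]$. We write $\phi$ for the vector of these scales and call $X=\phi(E)$ the perceived tolerance. A consumer with $X=x$ obtains
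$$u_i(x)=v_i+t\langle x-\phi(\varepsilon_i),\varepsilon_i\rangle,\qquad t>0 .$$
In [1], $\phi$ is the distribution function $F_E$ of $E$. We call this the *percentile scale*. It makes $X$ uniform on $[0,1]$ whenever $F_E$ is continuous.

*3) Utility and profits.* Define the effective cost and the margin by
$$k(\varepsilon)=\langle\phi(\varepsilon),\varepsilon\rangle-\frac{R_P(\varepsilon)-C_P(\varepsilon)}{ct},\qquad 
y_i=\frac{R_P(\varepsilon_i)+p_i-C_P(\varepsilon_i)-cv_i}{ct}.$$
Then
$$u_i(x)/t=\langle x,\varepsilon_i\rangle-k(\varepsilon_i)+\frac{p_i}{ct}-y_i, \tag{1}$$
and the profit of $SP_i$ is $ct\,y_i$ times its market share. Except in the statements of Theorem 1 and Corollary 1, we measure profits in units of $ct$. Every continuous $k$ arises from some $R_P$ and $C_P$.

**Modelling Assumption 1.** Every consumer uses one SP, and no SP offers a loss-making QoS. Thus $y_i$ ranges over $[0,\infty)$.

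We impose no lower bound on QoS. A common increase in the $p_i$ raises every QoS and every utility by the same amount and changes nothing else. The nonnegativity requirements of [1] therefore hold in equilibrium once untargeted revenue is large enough.

**Modelling Assumption 2.** For every $z\ne0$, the bounded random variable $\langle X,z\rangle$ has a log-concave density.

### B. Non-cooperative Game Formulation

The SPs simultaneously choose risk levels, in any order relative to one another. They then simultaneously choose QoS, or equivalently margins. Finally, each consumer maximizes (1). Ties between identical offers go to the SP with the larger $p_i$ and are otherwise split equally. Throughout, SPNE means a subgame perfect Nash equilibrium in pure strategies.

**Definition.** A market is *universally stable* if, when $p_1=\dots=p_m$, it has an SPNE for every menu $\mathcal E$ and every continuous $k$.

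By (1), existence is unaffected by translating the menu or by multiplying all levels and costs by a positive constant. For $n=1$, it is also unaffected by replacing $X$ with $aX+b$ and $k(\varepsilon)$ with $ak(\varepsilon)+b\varepsilon$, where $a>0$. We use these normalizations freely for SPs with equal $p_i$.

### C. Backward Induction for the Two-SP Game

Let $n=1$, and let $X$ have distribution function $G$, density $g$ and support $[\theta_-,\theta_+]$. Suppose that the two risk levels differ by $d>0$. Let $sd$ be the value of $k(\varepsilon_i)-p_i/(ct)$ for the high-risk SP minus its value for the low-risk SP.

***Stage 3, consumers choose.*** If the low-risk and high-risk SPs have margins $db_1$ and $db_2$, the former serves the consumers with $x<\tau=s+b_2-b_1$.

***Stage 2, SPs choose QoS.*** Define
$$\sigma(x)=x+\frac{2G(x)-1}{g(x)},\qquad 
\ell_-=\lim_{x\downarrow\theta_-}\frac{1-G(x)}{g(x)},\qquad 
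\ell_+=\lim_{x\uparrow\theta_+}\frac{G(x)}{g(x)} .$$
Put $s_-=\theta_--\ell_-$ and $s_+=\theta_++\ell_+$. These values may be infinite. The following lemma is standard (compare [4], [7]) and is proved in Appendix A.

**Lemma 1.** *The function $\sigma$ is an increasing homeomorphism from $(\theta_-,\theta_+)$ onto $(s_-,s_+)$. The QoS subgame has a unique pure equilibrium. Its threshold is $\theta(s)$, the low-risk SP earns $dL(s)$, and the high-risk SP earns $dH(s)$, where*

| | $\theta(s)$ | $L(s)$ | $H(s)$ |
|---|---|---|---|
| $s\le s_-$ | $\theta_-$ | $0$ | $\theta_--s$ |
| $s_-<s<s_+$ | $\sigma^{-1}(s)$ | $G^2/g$ | $(1-G)^2/g$ |
| $s\ge s_+$ | $\theta_+$ | $s-\theta_+$ | $0$ |

*and $G$ and $g$ are evaluated at $\theta(s)$. These three functions are continuous. Where positive, $L$ is strictly increasing and $H$ is strictly decreasing. Moreover, $L(-\infty)=H(+\infty)=0$ and*
$$L(s)-H(s)=s-\theta(s). \tag{2}$$

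For $n>1$, the lemma applies to the projection of $X$ on $\varepsilon_2-\varepsilon_1$. At equal risk levels the subgame is a Bertrand game, in which $SP_i$ earns $(p_i-p_{-i})^+/(ct)$.

***Stage 1, SPs choose privacy risks.*** An SPNE exists exactly when the game in risk levels with these profits has a pure Nash equilibrium.

## III. Two-SP Market with Arbitrary Cost and Revenue Functions

### A. Consumers with Uniformly Distributed Perceived Tolerance

Let $W(\varepsilon)=\langle\mathbb EX,\varepsilon\rangle-k(\varepsilon)$. Up to a constant, this is the surplus that level $\varepsilon$ creates for the average consumer.

**Theorem 1.** *Let $m=2$ and $p_2\ge p_1$. Suppose that $\langle X,z\rangle$ is uniformly distributed for every $z\neq0$, as it is for $n=1$ under the percentile scale with any continuous $F_E$. Then, for every menu and all continuous $R_P$ and $C_P$:*

1. *If $p_1=p_2$, an SPNE exists.*
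2. *There is a pair of risk levels from which neither SP can gain more than $(p_2-p_1)/6$, given equilibrium play in the later stages. The constant $1/6$ cannot be lowered.*
3. *An SPNE exists if $SP_1$ can earn at least $(p_2-p_1)/3$ when $SP_2$ is placed at some maximizer of $W$.*

The proof is in Appendix B. As long as both SPs are active, the difference between their profits is separable in the two risk levels, which yields a potential. A level at which an SP can be driven out by an equally endowed rival is weakly dominated.

In the linear model of [1], $\mathcal E=[0,\bar\varepsilon]$ and $R_P(\varepsilon)-C_P(\varepsilon)=c\alpha\varepsilon$. Part 3 then gives a condition that does not involve the tolerance distribution.

**Corollary 1.** *In the linear model with the percentile scale and $|\alpha|<t$, the two-SP game has an SPNE for every continuous $F_E$, provided that*
$$|p_2-p_1|\le\frac{ct\bar\varepsilon}{36}\Big(1-\frac{\alpha^2}{t^2}\Big)^2 .$$

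### B. Consumers with Non-uniformly Distributed Perceived Tolerance

**Theorem 2.** *Let $m=2$, $n=1$ and $p_1=p_2$. Suppose that $X$ is bounded, has a log-concave density, and is not uniform. Then:*

1. *There is a three-level menu and an effective cost for which no SPNE exists.*
2. *There is a strictly convex polynomial $k$ for which the game on $\mathcal E=[0,\bar\varepsilon]$ has no SPNE.*

The proof is in Appendix C. If best responses never cycle on three levels, the threshold $\theta(s)$ must satisfy a mean value identity at every $s\in(s_-,s_+)$. A maximum principle then forces $\theta$ to be affine, which happens only for the uniform distribution.

If $\phi$ is strictly increasing, then $F_E=G\circ\phi$. Within our assumptions, a two-SP market with such a scale is therefore universally stable exactly when $\phi$ is an affine function of $F_E$ on the support of $E$. In this sense the normalization of [1] is the only one that guarantees stability. Theorem 2 applies however close $X$ is to uniform, and even if $X$ is symmetric.

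### C. Services with Several Privacy Attributes

**Theorem 3.** *Under Modelling Assumptions 1 and 2, a two-SP market is universally stable if and only if $n\le3$ and $X$ is distributed as an invertible affine image of the first $n$ coordinates of a uniform point on the unit sphere in $\mathbb R^3$.*

The proof is in Appendix D. In particular, two independent attributes on percentile scales do not give universal stability. With four or more attributes, no distribution in our class does.

### D. Illustration of Results

Take uniformly distributed tolerances on $[0,48]$. Under the percentile scale, Theorem 1 gives equally endowed SPs an SPNE for every $k$. Now let the same consumers use the scale $\phi(\varepsilon)=\sqrt{\varepsilon/48}$. Then $G(x)=x^2$, and while both SPs are active,
$$s=2\theta-\frac1{2\theta},\qquad L=\frac{\theta^3}{2},\qquad H=\frac{(1-\theta^2)^2}{2\theta}.$$
Let $\mathcal E=\{0,35,48\}$, with $k(0)=k(48)=0$ and $k(35)=-65/6$.

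| Levels | $s$ | $\theta(s)$ | Low-risk profit | High-risk profit |
|---|---|---|---|---|
| $0,\ 35$ | $-13/42$ | $3/7$ | $135/98\approx1.38$ | $4000/147\approx27.21$ |
| $35,\ 48$ | $5/6$ | $3/4$ | $351/128\approx2.74$ | $637/384\approx1.66$ |
| $0,\ 48$ | $0$ | $1/2$ | $3$ | $27$ |

The best response to $0$ is $35$, the best response to $35$ is $48$, and the best response to $48$ is $0$. Hence there is no SPNE.

## IV. Market with Multiple Service Providers

The oscillations reported in [1] involve three SPs with different untargeted revenues. Equal revenues do not restore the guarantee of Theorem 1.

**Theorem 4.** *Let $m\ge3$ and $p_1=\dots=p_m$. For every $X$ satisfying Modelling Assumption 2, there is a menu of $m+1$ levels and an effective cost for which no SPNE exists.*

The proof is in Appendix E. For three SPs and the percentile scale, the menu $\{0,2,3,4\}$ with $k(\varepsilon)=\varepsilon/12$ is an example. Each further SP is absorbed by a distant, profitable niche that leaves the competition among the others almost unchanged.

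## V. Conclusions

For covered markets with a linear cost of QoS and bounded log-concave projections, universal stability requires two SPs, at most three attributes, and one particular distribution of perceived tolerances up to affine maps. These conditions are also sufficient. With one attribute, the percentile scale of Huang and Sankar produces this distribution from every continuous population.

Our negative results show that some revenue model is unstable. They do not decide whether a given model, such as the linear three-SP example of [1], has an equilibrium. We leave open the classification for uncovered markets and for densities that are not log-concave.

## Appendix A: Proof of Lemma 1

Put $I(u)=g(G^{-1}(u))$ for $0<u<1$. Its right derivative is the right derivative of $\log g$ at $G^{-1}(u)$. Thus $I$ is positive and concave. It follows that $G/g$ is nondecreasing and $(1-G)/g$ is nonincreasing. This gives the claim about $\sigma$ and the stated properties of the functions in the table. Identity (2) is checked row by row.

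The profits $db_1G(\tau)$ and $db_2(1-G(\tau))$ are log-concave in the SP's own margin. First-order conditions are therefore sufficient wherever profit is positive.

Suppose that an equilibrium has $\theta_-<\tau<\theta_+$. Both margins are then positive, and the first-order conditions give $b_1=G/g$ and $b_2=(1-G)/g$. Hence $s=\sigma(\tau)$.

Suppose that it has $\tau\ge\theta_+$. Then $\tau=\theta_+$, since otherwise the low-risk SP would raise its margin. Also $b_2=0$, since otherwise the high-risk SP would profit by lowering its margin. Thus $b_1=s-\theta_+$. The low-risk SP does not wish to raise this margin exactly when $b_1\ge\ell_+$, that is, when $s\ge s_+$. The case $\tau\le\theta_-$ is symmetric.

Each $s$ thus has exactly one candidate, and that candidate is an equilibrium. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Profits.** Define the norm $\|z\|=(12\operatorname{Var}\langle X,z\rangle)^{1/2}$. Then $\langle X-\mathbb EX,z\rangle$ is uniform on $[-\|z\|/2,\|z\|/2]$. Put
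$$d=\|\varepsilon_2-\varepsilon_1\|,\qquad \delta=\frac{p_2-p_1}{ct},\qquad w=W(\varepsilon_2)-W(\varepsilon_1)+\delta .$$
By Lemma 1, $\pi_2=\Pi(d,w)$ and $\pi_1=\Pi(d,-w)$, where
$$\Pi(d,w)=\begin{cases}0,& w\le-\tfrac32d,\\[2pt] (\tfrac32d+w)^2/(9d),&|w|<\tfrac32d,\\[2pt] w-\tfrac12d,& w\ge\tfrac32d.\end{cases}$$
This function is continuous, and the formula also holds for $d=0$.

**Dominated levels.** In the middle region, put $Q=\frac12+\frac{w}{3d}\in(0,1)$. Then $\partial_w\Pi=\frac23Q$ and $\partial_d\Pi=Q(1-Q)$. Thus each of the three formulas satisfies $|\partial_d\Pi|\le\frac32\partial_w\Pi$. Integrating along a segment gives
$$w'-w\ge\tfrac32|d'-d|\quad\Longrightarrow\quad\Pi(d',w')\ge\Pi(d,w). \tag{3}$$

Consider the compact set
$$S=\{\varepsilon\in\mathcal E:\ W(\varepsilon')-W(\varepsilon)\le\tfrac32\|\varepsilon'-\varepsilon\|\text{ for all }\varepsilon'\in\mathcal E\}.$$
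Given $\varepsilon\in\mathcal E$, let $\hat\varepsilon$ maximize $W(\cdot)-\frac32\|\cdot-\varepsilon\|$. The triangle inequality gives $\hat\varepsilon\in S$. Also $W(\hat\varepsilon)-W(\varepsilon)\ge\frac32\|\hat\varepsilon-\varepsilon\|$. By (3), $\hat\varepsilon$ is at least as good as $\varepsilon$ for either SP, against every choice of the rival. It therefore suffices to consider choices and deviations in $S$.

**Parts 1 and 2.** On $S\times S$ we have $-\frac32d\le w\le\frac32d+\delta$. Hence
$$\pi_2-\pi_1=\tfrac23w+e,\qquad\text{where } e=\tfrac13\big(w-\tfrac32d\big)^+\in[0,\delta/3].$$
With $\Phi=\pi_1+\frac23W(\varepsilon_2)$, this reads
$$\pi_1=\Phi-\tfrac23W(\varepsilon_2),\qquad \pi_2=\Phi+e-\tfrac23W(\varepsilon_1)+\tfrac23\delta. \tag{4}$$
Choose a maximizer of the continuous function $\Phi+e/2$ on $S\times S$. By (4), a unilateral deviation gains at most half the absolute change in $e$, which is at most $\delta/6$. For $\delta=0$ this gives an SPNE.

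For sharpness, let $X$ be uniform on $[0,1]$, $\mathcal E=\{0,1\}$, $W(0)=W(1)$ and $\delta=\frac34(3-\sqrt5)$. This value solves $(3-2\delta)^2=6\delta$. The profits are $(\delta/6,\,5\delta/6)$ at different levels and $(0,\delta)$ at equal levels. In every profile, one SP gains $\delta/6$ by moving.

**Part 3.** Every maximizer of $W$ lies in $S$, so the hypothesis gives
$$\max_{S\times S}\Phi\ge\tfrac23\max W+\delta/3 .$$
Wherever $e>0$ we have $\pi_1=0$, and hence $\Phi+e\le\frac23\max W+\delta/3$. A maximizer of $\Phi$ therefore also maximizes $\Phi+e$. By (4), it is an equilibrium. ∎

**Corollary 1.** Label the SPs so that $p_2\ge p_1$, and measure levels, costs and $\delta$ in units of $\bar\varepsilon$. Put $a=\alpha/t$ and $\rho=(1-a^2)/3$. The hypothesis says that $\delta\le\rho^2/4$, so also $\delta\le\rho/12$.

Here $W(\varepsilon)=\varepsilon(\frac12+a-F_E(\varepsilon))$. Thus $W(0)=0$ and $W(1)=a-\frac12$. Place $SP_2$ at a maximizer $z$ of $W$, and note that $W(z)\le z(\frac12+a)$.

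- If $z\ge(1+a)/3$, the choice $\varepsilon_1=0$ gives $\frac32d-w\ge(1-a)z-\delta\ge\rho-\delta$.
- Otherwise, the choice $\varepsilon_1=1$ gives $\frac32d-w\ge1+a-(2+a)z-\delta\ge\rho-\delta$.

Since $w\ge0$ and $d\le1$, we obtain $\pi_1\ge(\rho-\delta)^2/9\ge\rho^2/12\ge\delta/3$. Part 3 applies. ∎

## Appendix C: Proof of Theorem 2

Shift $X$ so that its median is $0$. Then $s$, $\theta(s)$ and $L(s)-H(s)$ have the same sign.

A *triple* consists of $\lambda\in(0,1)$ and slopes $s_1<s_2$. Write $\mu=1-\lambda$ and $s=\lambda s_1+\mu s_2$. The triple represents the menu $\{0,\lambda,1\}$ with costs $0$, $\lambda s_1$ and $s$. Define
$$\Delta_1=H(s)-\lambda H(s_1),\qquad \Delta_2=\mu L(s_2)-L(s),\qquad \Delta_3=\lambda L(s_1)-\mu H(s_2).$$
These are, respectively, the advantage of $1$ over $\lambda$ against $0$, of $\lambda$ over $0$ against $1$, and of $0$ over $1$ against $\lambda$.

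Call the triple *cyclic* if the three numbers are all positive or all negative. Copying the rival earns zero. In a cyclic triple, each level therefore has a unique best response, that response earns a positive profit, and the responses form a three-cycle. Such a menu has no SPNE. Part 1 follows from the next proposition.

**Proposition 1.** *If no triple is cyclic, then $X$ is uniform.*

*Proof.* **Step 1: indifferent triples.** Fix $s\in(s_-,s_+)$, so that $L(s),H(s)>0$. We show that some triple has $s_1<s<s_2$, $s=\lambda s_1+\mu s_2$ and
$$\lambda H(s_1)=H(s),\qquad \mu L(s_2)=L(s),\qquad \lambda L(s_1)=\mu H(s_2). \tag{5}$$

By (2), $L(x)/x\to1$ as $x\to\infty$ and $H(x)/|x|\to1$ as $x\to-\infty$. Both functions therefore have continuous inverses on $(0,\infty)$. For small $|\eta|$, put
$$s_1=H^{-1}\Big(\frac{H(s)-\eta}{\lambda}\Big),\qquad s_2=L^{-1}\Big(\frac{L(s)+\eta}{\mu}\Big),$$
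$$f(\lambda,\eta)=\lambda s_1+\mu s_2-s,\qquad h(\lambda,\eta)=\lambda L(s_1)-\mu H(s_2).$$
At $\eta=0$ we have $s_1<s<s_2$. Moreover, $f(\lambda,0)\to-H(s)$ as $\lambda\to0$, and $f(\lambda,0)\to L(s)$ as $\lambda\to1$.

Choose a compact subinterval of $(0,1)$ at whose ends $f(\cdot,0)$ has opposite signs. For all large $j$, the function $\lambda\mapsto f(\lambda,h(\lambda,0)/j)$ has a zero $\lambda_j$ in this interval. Along a subsequence, $\lambda_j\to\lambda$ with $f(\lambda,0)=0$. For large $j$, the triple obtained at $\lambda_j$ has $s_1<s_2$ and
$$\Delta_1=\Delta_2=h(\lambda_j,0)/j,\qquad \Delta_3\to h(\lambda,0).$$
If $h(\lambda,0)\ne0$, these triples are eventually cyclic. Hence $h(\lambda,0)=0$, which proves (5).

**Step 2: a mean value identity.** By (5),
$$(L-H)(s)=\lambda(L-H)(s_1)+\mu(L-H)(s_2).$$
Together with (2), this gives
$$\theta(s)=\lambda\theta(s_1)+\mu\theta(s_2). \tag{6}$$
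Also $\lambda L(s_1)=\mu H(s_2)<H(s)=\lambda H(s_1)$. Thus $\theta(s_1)<0$. Symmetrically, $\theta(s_2)>0$.

**Step 3: $s_-$ and $s_+$ are finite.** Suppose that $s_+=\infty$. The continuous function $\theta/L$ vanishes at $0$, is positive on $(0,\infty)$, and tends to $0$ at infinity. It attains its maximum over $[0,\infty)$ at some $s>0$. Apply Steps 1 and 2 to this $s$. We obtain $\theta(s)<\mu\theta(s_2)$ and $L(s)=\mu L(s_2)$. Thus $\theta/L$ is larger at $s_2$, a contradiction. The argument for $s_-$ is symmetric.

**Step 4: $s_1$ and $s_2$ lie in $[s_-,s_+]$.** By the last equation of (5), $s_1\le s_-$ if and only if $s_2\ge s_+$. Suppose that both hold, and put $u=G(\theta(s))$. The monotonicity of $(1-G)/g$ and $G/g$ gives
$$\lambda=\frac{H(s)}{\theta_--s_1}\le\frac{(1-u)\ell_-}{\theta_--s_1}\le1-u,\qquad 
\mu=\frac{L(s)}{s_2-\theta_+}\le\frac{u\ell_+}{s_2-\theta_+}\le u .$$
Since $\lambda+\mu=1$, equality holds throughout. Thus $s_1=s_-$ and $s_2=s_+$.

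**Step 5: the maximum principle.** Subtract from $\theta$ the affine function that agrees with it at $s_-$ and $s_+$. Suppose that the difference has a positive maximum on $[s_-,s_+]$, and let $s$ be its leftmost maximizer. This point is interior. By (6) and Step 4, $s_1<s$ is also a maximizer, a contradiction. A negative minimum is excluded in the same way.

Thus $\theta$ is affine on $[s_-,s_+]$. Since $\theta(0)=0$, there is a constant $\beta$ with $2G(x)-1=\beta xg(x)$ on $(\theta_-,\theta_+)$. Dividing by $x$ and letting $x\to0$ gives $\beta=2$. Consequently $(2G(x)-1)/x$ has zero derivative on each side of $0$. This ratio equals $2g(x)$, and $g$ is continuous at $0$. Hence $g$ is constant. ∎

To pass from three levels to an interval, we need one more fact.

**Lemma 2.** *The functions $L$ and $H$ are convex.*

*Proof.* By reflection, it suffices to treat $L$. All derivatives below are right derivatives. With $I$ as in Appendix A, put
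$$A=I-uI',\qquad B=I+(1-u)I' .$$
These are the values at $0$ and $1$ of a tangent to the positive concave function $I$. They are nonnegative and not both zero. Moreover, $A$ is nondecreasing and $B$ is nonincreasing. Hence $q=B/(A+B)\in[0,1]$ is nonincreasing in $u$.

On $(s_-,s_+)$ we have $L=u^2/I$ and $s=G^{-1}(u)+(2u-1)/I$. Using $I=(1-u)A+uB$, we find
$$\frac{dL}{ds}=\frac{u(I+A)}{I+A+B}=u\Big(1-\frac qN\Big),\qquad N=(2-u)(1-q)+(1+u)q\ge1 .$$
As a function of $(u,q)$, the last expression has partial derivatives
$$1-\frac{q(2-q)}{N^2}\ge0\qquad\text{and}\qquad-\frac{u(2-u)}{N^2}\le0 .$$
Thus $dL/ds$ is nondecreasing and lies in $[0,1]$. It equals $0$ below $s_-$ and $1$ above $s_+$. Hence $L$ is convex. ∎

**Proof of part 2.** The cyclic triples form a nonempty open set. The functions $L$ and $H$ have at most countably many maximal affine pieces. We can therefore choose a cyclic triple such that neither $s_1$ nor $s_2$ is the zero of a nonconstant affine function agreeing with $L$ or $H$ on an interval. Let $T=\{0,\lambda,1\}$, and let $k_0$ interpolate its costs linearly on $[0,1]$. This function is convex because $s_1<s_2$.

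We claim that every best response with positive profit lies in $T$. Suppose instead that $a\notin T$ is a best response to $b$, with profit $\pi>0$. Take $a<b$; the other case uses $H$ in place of $L$. Near $a$, the profit at distance $d$ from $b$ has the form
$$dL(\beta+\gamma/d),\qquad \beta\in\{s_1,s_2\},$$
with $\gamma$ constant. By Lemma 2, this is convex in $d$. It has an interior maximum, so it equals $\pi$ on an interval. That is impossible if $\gamma=0$. If $\gamma\ne0$, it gives $L(x)=\pi(x-\beta)/\gamma$ on an interval, which we excluded. The claim follows.

Now suppose that the game with cost $k_0$ has an equilibrium. Note that $L+H>0$ everywhere.

- If the two levels differ, one SP has positive profit and so lies in $T$. The other SP can then earn a positive profit, so it also lies in $T$. This contradicts cyclicity.
- If the levels coincide, both SPs earn zero. At a level in $T$, cyclicity gives a profitable deviation. At any other level, $k_0$ is locally linear, and a small move to one of the two sides is profitable.

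Thus $k_0$ admits no equilibrium.

Finally, let $k_j$ be the $j$th Bernstein polynomial of $k_0$ plus $\varepsilon^2/j$. These polynomials are strictly convex and converge uniformly to $k_0$. Profits are jointly continuous in the two levels $a,b$ and in $k$, with the uniform norm. At $a=b$ this holds because profits are bounded by a constant times $|a-b|+|k(a)-k(b)|$. If infinitely many $k_j$ admitted equilibria, a limit point would be an equilibrium for $k_0$. Hence $k_j$ admits no SPNE for large $j$. ∎

## Appendix D: Proof of Theorem 3

If every projection of $X$ is uniform, Theorem 1 gives universal stability. If $\langle X,z\rangle$ is not uniform, place the menu of Theorem 2 on a segment parallel to $z$. The resulting game has no SPNE. It remains to identify the distributions whose projections are all uniform.

By Modelling Assumption 2, the covariance matrix of $X$ is nonsingular. After an invertible affine map, $X$ has mean zero and covariance one third of the identity. Every projection on a unit vector is then uniform on $[-1,1]$. Using a countable dense set of directions, we obtain $|X|\le1$ almost surely. Therefore $n/3=\mathbb E|X|^2\le1$.

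For $n\le3$, the first $n$ coordinates of a uniform point on the unit sphere in $\mathbb R^3$ have exactly these projections, by Archimedes' theorem on spherical zones. By the Cramér–Wold theorem, the projections determine the distribution. ∎

## Appendix E: Proof of Theorem 4

By placing the menu on a line, we may assume that $n=1$. We use two facts about QoS equilibria.

First, SPs that share a level earn zero. Otherwise one of them would gain by slightly undercutting the lowest margin at that level.

Second, an SP that earns zero may be assigned margin zero. At that margin, only a null set of consumers strictly prefers it, since otherwise it could have earned a positive profit. The change therefore leaves all profits unchanged and can only reduce the rivals' deviation profits. We normalize all QoS equilibria in this way.

Call a finite menu $T$, with its costs, *$m$-unstable* if:

- (a) the $m$-SP game on $T$ has no SPNE;
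- (b) against any placement of between $1$ and $m-1$ rivals in $T$, some level of $T$ yields a positive profit in every QoS equilibrium.

If $X$ is not uniform, Proposition 1 provides a $2$-unstable menu of three levels. We next construct a $3$-unstable menu of four levels for uniform $X$. We then show how to add one SP and one level.

**The uniform case.** Normalize the support to $[0,1]$, and take $T=\{0,2,3,4\}$ and $k(\varepsilon)=\varepsilon/12$. An SP that is alone at the lowest or highest occupied level can profitably serve consumers near $0$ or $1$, respectively. If three SPs occupy distinct levels, the two outer margins are therefore positive. The middle SP can then profitably serve consumers near $1/12$. This proves (b) and rules out shared levels in an SPNE.

Let three distinct levels have consecutive gaps $l$ and $r$. All three shares are positive, and
$$Q_1=\tfrac1{12}+\frac{y_2-y_1}{l},\qquad Q_3=\tfrac{11}{12}+\frac{y_2-y_3}{r},\qquad Q_2=1-Q_1-Q_3 .$$
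The first-order conditions are $y_1=lQ_1$, $y_2=lrQ_2/(l+r)$ and $y_3=rQ_3$. They give $Q_2=1/3$ and
$$36\pi_1=l\Big(\frac14+\frac r{l+r}\Big)^2,\qquad 36\pi_2=\frac{4lr}{l+r},\qquad 36\pi_3=r\Big(\frac{11}4+\frac l{l+r}\Big)^2 .$$
Each placement has a profitable deviation, which proves (a):

| Occupied levels | Move | $36\pi$ before | $36\pi$ after |
|---|---|---|---|
| $0,2,4$ | $0\to3$ | $9/8$ | $2$ |
| $2,3,4$ | $2\to0$ | $9/16$ | $3/4$ |
| $0,3,4$ | $3\to2$ | $3$ | $4$ |
| $0,2,3$ | $3\to4$ | $1681/144$ | $169/8$ |

**Adding an SP.** Let $T$ be $m$-unstable, with $m\ge2$. Let $M>0$ bound $|x\varepsilon-k(\varepsilon)|$ for $\varepsilon\in T$ and $x\in[\theta_-,\theta_+]$. For each large integer $\nu$, add a level $z_\nu$ with cost $z_\nu(\theta_+-2/\nu)$. Choose $z_\nu$ so large that
$$\frac{z_\nu}{\nu}\big(1-G(\theta_+-1/\nu)\big)\to\infty .$$
Call an SP *far* if it is at $z_\nu$, and *near* otherwise. We record four properties.

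(i) *The equilibrium profit of a sole far SP tends to infinity.* For large $\nu$, the margin $z_\nu/(2\nu)$ wins every consumer above $\theta_+-1/\nu$, whatever the other margins are.

(ii) *If some near margin stays bounded, the total share of the far SPs tends to zero.* A consumer below $\theta_+-3/\nu$ has $xz_\nu-k(z_\nu)\le-z_\nu/\nu\to-\infty$.

(iii) *If at least two SPs are near, their equilibrium margins are at most $10M$.* Let $y$ be the smallest near margin. A near SP with positive profit has margin at most $y+2M$, and the other near SPs have margin zero. Suppose that $y>8M$. Then all near SPs have positive profit. If $Q>0$ is their total share, one of them earns at most $(y+2M)Q/2$. With margin $y-3M$, it would obtain a share of at least $Q$ and earn more. Hence $y\le8M$.

(iv) *Fix a placement with at least two near SPs, and any sequence of QoS equilibria with $\nu\to\infty$. Along a subsequence, the near margins and profits converge to those of a QoS equilibrium among the near SPs alone.* By (iii), the margins have a convergent subsequence. If a near SP is alone at its level, (ii) shows that its equilibrium profit and its profit from each fixed deviation converge to their values in the limiting game. Near SPs that share a level have margin zero and cannot gain by deviating.

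We now verify (b) for the enlarged menu and at most $m$ rivals. If no rival is far, choose $z_\nu$ and use (i). If all rivals are far, choose any level of $T$ and use (ii). Otherwise, between $1$ and $m-1$ rivals are near, and we choose the level supplied by (b) for $T$. If this level earned zero in some equilibrium for infinitely many $\nu$, then (iv) would contradict its choice. There are finitely many placements, so (b) holds for all large $\nu$.

Suppose, finally, that the enlarged $(m+1)$-SP game has an SPNE for infinitely many $\nu$. By (b), no two SPs share a level when $\nu$ is large. By (i) and (iii), some SP is far. Thus exactly one SP is far.

Pass to a subsequence along which the far SP and the placement of the other $m$ SPs are fixed. Apply (iv) to the QoS equilibria that the SPNE prescribes for each of the $|T|^m$ placements of these $m$ SPs in $T$. The first-stage inequalities pass to the limit. We obtain an SPNE of the $m$-SP game on $T$, contradicting (a).

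The enlarged menu is therefore $(m+1)$-unstable for large $\nu$. Induction and rescaling into $[0,\bar\varepsilon]$ complete the proof. ∎
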